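# Asymptotic Risk of Bézier Simplex Fitting in Every Degree and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bézier simplex of degree $D$ with $M$ vertices can be fitted to a Pareto front either *all at once* or *inductively* along its skeletons. Tanaka, Sannai, Kobayashi and Hamada found the asymptotic risk of the first method. They evaluated that of the second numerically for $D=2,3$ and $M\le 8$, and left a closed formula open. We give such a formula for all $D$ and $M$. It shows that the risk of the inductive fitting is bounded in $M$, while that of the all-at-once fitting grows like $M^D$. We then compare the methods sharply. For large $D$, the all-at-once fitting is better when $M$ lies between $(\gamma+o(1))\sqrt{D\log D}$ and $(\mu_*+o(1))D$, and the inductive fitting is better on both sides of this window. Here $\gamma=(4\sqrt{2\log 2}-2)^{-1/2}$, and $\mu_*\in(11,13)$ is the unique zero of an explicit function. In degree three, the all-at-once fitting is better exactly when $3\le M\le 10$.

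## 1 Introduction

Suppose that $M$ objectives $f_1,\dots,f_M:X\to\mathbb R$ are to be minimized together. The points at which no objective can be improved without worsening another form the *Pareto set*, and their values form the *Pareto front*. A numerical solver returns only finitely many such points, so a surface has to be fitted to them.

In a *simplicial* problem, the Pareto set and front are curved simplices whose faces solve the subproblems with fewer objectives [3]. Kobayashi et al. [2] modeled them by Bézier simplices and gave two algorithms. The all-at-once fitting solves one least squares problem. The inductive skeleton fitting treats the vertices first, then the edges, and so on.

Tanaka et al. [1] showed that the all-at-once fitting has asymptotic risk proportional to $\binom{D+M-1}{D}$. For the inductive fitting they obtained an alternating sum of products of Gram matrices and their inverses, and they posed a closed formula as future work. From numerical values for $M\le8$, they concluded that the inductive fitting is preferable in degree two and the all-at-once fitting in degree three, whatever the dimension.

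To our knowledge, this is still the best available analysis. Later work on Bézier simplices develops other algorithms [4, 5]. The same risk is the I-optimality criterion for mixture experiments, where Laake [6] and Goos et al. [7] optimize finitely supported designs in degrees two and three. Their results do not cover the inductive estimator.

This paper makes the following contributions.

- We derive a closed formula, with nonnegative terms, for the risk of the inductive fitting and its optimal subsample ratio for all $D$ and $M$ (Theorem 1).
- We bound this risk independently of $M$ and find its limit as $M\to\infty$ (Theorem 2).
- We determine the exponential rate of the ratio of the two risks (Theorem 3). We locate, with sharp constants, the two thresholds at which the better method changes (Theorem 4).
- We settle the comparison for $D\le3$. In degree three, the conclusion of [1] is reversed for every $M\ge11$ (Corollary 5).

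Several tools come from elsewhere. Splitting polynomials by faces is standard for finite elements [8]. Ainsworth and Jiang [9] studied $L^2$-minimal extensions on triangles and tetrahedra by separating variables with orthogonal polynomials, and we use a separation of the same kind. The variable $\chi_l$ below is, up to sign, the reduced Euler characteristic of a random quota complex [10]. One lower bound uses the tilting argument of the Gärtner–Ellis theorem [11].

Section 2 fixes the setting, Section 3 states the results, and Section 4 evaluates them in low degree. Section 5 concludes, and the appendices contain the proofs.

## 2 Problem definition

Throughout, $M\ge2$, $D\ge1$, and logarithms are natural. We write $|x|$ for the sum of the coordinates of a nonnegative vector, and $[z^l]$ for the coefficient of $z^l$. Let $\Delta=\{t\in\mathbb R_{\ge0}^M:|t|=1\}$. Each nonempty $I\subseteq\{1,\dots,M\}$ defines a face $\Delta^I=\{t\in\Delta:t_i=0\text{ for }i\notin I\}$. The faces with $k$ vertices make up the $(k-1)$-skeleton.

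### 2.1 Bézier simplex and its fitting methods

A Bézier simplex of degree $D$ with control points $p_d\in\mathbb R^L$ is the map
$$b(t)=\sum_{d\in\mathbb N^M,\ |d|=D}\binom Dd t^d\,p_d,\qquad t\in\Delta .$$
We observe pairs $(t_i,\ b(t_i)+\varepsilon_i)$ with independent noises $\varepsilon_i\sim N(0,\sigma^2\mathrm{Id})$.

The *all-at-once fitting* draws $N$ parameters independently and uniformly from $\Delta$ and applies least squares.

The *inductive skeleton fitting* runs through the stages $k=1,\dots,\min(D,M)$. Stage $k$ draws $N_k$ parameters independently and uniformly from the $(k-1)$-skeleton. It then fits by least squares those $p_d$ for which $d$ has exactly $k$ nonzero entries, keeping the earlier control points fixed. Our $N_k$ is called $N^{(k-1)}$ in [1].

### 2.2 The $\ell_2$-risk

The risk of an estimate $\hat b$ is
$$R=\mathbb E_\varepsilon\,\mathbb E_{t\sim U(\Delta)}\|\hat b(t)-b(t)\|^2 .$$
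It depends on the sampled parameters and, as in [1], its asymptotics are stated in probability. We do not average over the parameters, because with positive probability a face receives no sample and the fit is not unique. The sample sizes always tend to infinity first, with $D$ and $M$ fixed.

## 3 Asymptotic risk of Bézier simplex fitting

### 3.1 All-at-once fitting

It is shown in [1, Section 3.1] that $NR/(\sigma^2L)$ converges in probability to
$$R^{\rm AAO}=\binom{D+M-1}{D}.$$

### 3.2 Inductive skeleton fitting

Let $W,W_1,W_2,\dots$ be independent, with $\Pr(W=q)=1/(q(q+1))$ for $q=1,2,\dots$. Define
$$\chi_l=[z^l]\frac{\prod_{i=1}^r(1-z^{W_i})}{1-z},\qquad h_l(r)=\mathbb E\,\chi_l^2 .$$
Equivalently, $h_l(r)$ is the rational number
$$h_l(r)=[z^l\zeta^l]\frac{\Gamma(z,\zeta)^r}{(1-z)(1-\zeta)},\qquad \Gamma(z,\zeta)=\sum_{q\ge1}\frac{(1-z^q)(1-\zeta^q)}{q(q+1)}. \tag{1}$$
For a given $k$, put
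$$A=2D+k-1,\qquad m_{k,j}=[z^j](1-z)^{-(k-1)},\qquad w_n(l)=\binom nl\binom{A-n}{l}\Big/\binom An .$$
Vandermonde's identity gives $\sum_l w_n(l)=1$.

**Theorem 1.** *As all $N_k\to\infty$, the inductive skeleton fit is unique with probability tending to one, and*
$$R=\sigma^2L\sum_{k=1}^{\min(D,M)}\frac{c_k+o_p(1)}{N_k},$$
*where*
$$c_k=\binom Mk^2\frac{\binom{2D+k-1}{2D}}{\binom{2D+M-1}{2D}}\sum_{n=0}^{D-k}m_{k,D-k-n}\sum_{l=0}^n w_n(l)\,h_l(M-k). \tag{2}$$

Appendix A gives the proof. By the Cauchy–Schwarz inequality, a total of $N$ samples is best divided with $N_k\propto\sqrt{c_k}$. With this ratio, $NR/(\sigma^2L)$ converges in probability to
$$R^{\rm ISK}=\Big(\sum_k\sqrt{c_k}\Big)^2 .$$

The number of control points grows like $M^D$, but $R^{\rm ISK}$ stays bounded.

**Theorem 2.** *For all $D$ and $M$,*
$$R^{\rm ISK}\le 2\sqrt{D(1+2D/M)}\cdot 44.1^D .$$
*For fixed $D$,*
$$\lim_{M\to\infty}R^{\rm ISK}=\left(\sum_{k=1}^D\frac1{2^{D-k}}\binom{D+2k-1}{D-k}\sqrt{\frac{(3k)!}{3\,(k!)^3}}\right)^2 .$$
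*This limit equals $z_0^{-2D}$ up to factors polynomial in $D$, where $z_0\in(0,1)$ solves $\sqrt{27}\,z=(1-z/2)^3$.*

Since $z_0^{-2}\approx43.36$, the base $44.1$ is close to optimal. The proof is in Appendix C.

### 3.3 All-at-once vs inductive skeleton

We first let $M$ be proportional to $D$. Put
$$B(x,y)=x\log x-y\log y-(x-y)\log(x-y),$$
$$H(\rho)=(1+\rho)\sum_{i\ge0}\frac{\rho^{2i}}{(i+1)(2i+1)},\qquad \Psi(r,l)=\inf_{0<\rho\le1}\big(r\log H(\rho)-2l\log\rho\big).$$
For $\mu>0$, let $G(\mu)$ be the maximum of
$$\begin{aligned}F(\mu;\kappa,\nu,\lambda)={}&2B(\mu,\kappa)+B(2+\kappa,2)-B(2+\mu,2)-B(1+\mu,1)+B(1-\nu,\kappa)\\&+B(\nu,\lambda)+B(2+\kappa-\nu,\lambda)-B(2+\kappa,\nu)+\Psi(\mu-\kappa,\lambda)\end{aligned}$$
over the polytope $0\le\kappa\le\mu$, $\ 0\le\lambda\le\nu\le1-\kappa$.

**Theorem 3.** *If $D\to\infty$ and $M/D\to\mu\in(0,\infty)$, then*
$$\frac1D\log\frac{R^{\rm ISK}}{R^{\rm AAO}}\to G(\mu).$$
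*The function $G$ has a unique zero $\mu_*$, and $11<\mu_*<13$. It is positive on $(0,\mu_*)$ and negative on $(\mu_*,\infty)$.*

A second transition occurs at a sublinear scale. Let
$$\tau=\sqrt{2\log2},\qquad \gamma=(4\tau-2)^{-1/2}\approx0.607 .$$

**Theorem 4.** *For every $\epsilon\in(0,\gamma)$ there is $D_0$ such that the following hold for all $D\ge D_0$.*

- *(a) $R^{\rm ISK}<R^{\rm AAO}$ if $2\le M\le(\gamma-\epsilon)\sqrt{D\log D}$.*
- *(b) $R^{\rm ISK}>R^{\rm AAO}$ if $(\gamma+\epsilon)\sqrt{D\log D}\le M\le(\mu_*-\epsilon)D$.*
- *(c) $R^{\rm ISK}<R^{\rm AAO}$ if $M\ge(\mu_*+\epsilon)D$.*

These theorems are proved in Appendices D and E. The next statement, proved in Appendix C, does not require $D$ to be large.

**Corollary 5.** *We have $R^{\rm ISK}<R^{\rm AAO}$ whenever $D\le2$ or $M\ge36D$. For $D=3$, this inequality holds if $M=2$ or $M\ge11$, and the opposite strict inequality holds if $3\le M\le10$.*

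The case $D=2$ is already asserted in [1].

## 4 Numerical examples

Let $b_q$ count the indices $i\le r$ with $W_i=q$. Then $\chi_0=1$, $\chi_1=1-b_1$ and $\chi_2=1-b_1-b_2+\binom{b_1}2$. Taking multinomial moments gives $h_0=1$ and
$$h_1(r)=\frac{r^2-3r+4}4,\qquad h_2(r)=\frac{9r^4-78r^3+355r^2-670r+576}{576}.$$
For $D=2$, formula (2) becomes
$$c_1=\frac{M^2(3M^2-15M+28)}{16\binom{M+3}4},\qquad c_2=\frac{5\binom M2^2}{\binom{M+3}4}. \tag{3}$$
For $D=3$, with $P=\binom{M+5}6$ and $r=M-1$, it becomes
$$c_1=\frac{M^2(9r^4-78r^3+547r^2-1246r+1440)}{1440P},\quad c_2=\frac{\binom M2^2(3M^2-21M+58)}{2P},\quad c_3=\frac{28\binom M3^2}{P}. \tag{4}$$

These expressions agree with the numerical values in [1, Table 1]. For example, $D=M=3$ gives $(c_1,c_2,c_3)=(41/280,\ 99/28,\ 1)$, listed there as $(0.1464,\ 3.535,\ 1.0)$. The table below continues the cubic comparison past $M=8$, with the smaller risk in bold.

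| $M$ | 8 | 9 | 10 | 11 | 12 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $R^{\rm AAO}$ | **120** | **165** | **220** | 286 | 364 | $\infty$ |
| $R^{\rm ISK}$ | 146.2 | 187.4 | 229.9 | **272.6** | **315.0** | **1782.3** |

An approximate solution of the stationarity equations for $F$ suggests $\mu_*\approx12.0$. Only the enclosure $11<\mu_*<13$ is proved here.

## 5 Conclusion

We have obtained the asymptotic risk of the inductive skeleton fitting for every degree and dimension. The degree alone does not decide which method is better. For large degree, the all-at-once fitting wins only in a window of dimensions, and we have determined both ends of that window to leading order. For every degree, the inductive fitting wins by an unbounded factor as the number of objectives grows.

Formula (2) decides any particular pair $(D,M)$, but the lower-order terms of the two thresholds remain open. As in [1], we have assumed that the true surface is a Bézier simplex and that the parameters are observed.

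## Appendix A. Proof of Theorem 1

### A.1 Reduction to a dual basis

The $L$ coordinates are fitted separately, so we may take $L=1$. Let $V$ be the space of homogeneous polynomials of degree $D$ in $M$ variables. Then $V=\bigoplus_IV_I$, where $V_I$ is spanned by the monomials $t^d$ with $\operatorname{supp}d=I$. Write $\langle p,q\rangle_I=\mathbb E_{U(\Delta^I)}[pq]$ and $\|p\|^2=\mathbb E_{U(\Delta)}[p^2]$.

Choose a $\langle\cdot,\cdot\rangle_I$-orthonormal basis $\mathcal B_I$ of each $V_I$. For $\beta\in\mathcal B_I$ and $|I|=k$, set
$$(Tp)_\beta=\langle p,\beta\rangle_I,\qquad (\hat Tp)_\beta=\frac{\binom Mk}{N_k}\sum_ip(t_i)\beta(t_i),\qquad \xi_\beta=\frac{\binom Mk}{N_k}\sum_i\varepsilon_i\beta(t_i),$$
where the sums run over the sample of stage $k$.

Elements of $V_J$ vanish on $\Delta^I$ unless $J\subseteq I$. Hence $T$ is block triangular with identity diagonal blocks, so it is invertible. For the same reason, later stages do not change $\hat b$ on earlier skeletons. The normal equations of all stages together therefore read $\hat T(\hat b-b)=\xi$.

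By the law of large numbers, $\hat T\to T$ in probability. Given the parameters, the blocks of $\xi$ for distinct faces are centered and uncorrelated. The block for $I$ has covariance $\sigma^2\binom MkN_k^{-1}(\mathrm{Id}+o_p(1))$. This proves the asserted expansion with
$$c_k=\binom Mk\sum_{|I|=k}\ \sum_{\beta\in\mathcal B_I}\|\beta^*\|^2, \tag{5}$$
where $\beta^*\in V$ is the polynomial that $T$ maps to the unit vector indexed by $\beta$. We now construct $\beta^*$.

### A.2 Averaged Laguerre polynomials

We use three standard facts [12, Section 5.1]. The Laguerre polynomials $\mathcal L_l^{(a)}$ are orthogonal for the weight $s^ae^{-s}$ on $(0,\infty)$, with squared norm $(l+a)!/l!$. With $\mathcal L_l=\mathcal L_l^{(0)}$, they have the generating functions
$$\sum_l\mathcal L_l(s)z^l=\frac{e^{-sz/(1-z)}}{1-z},\qquad \sum_l\frac{\mathcal L^{(a)}_l(s)\,z^l}{(l+a)!}=e^z\sum_i\frac{(-sz)^i}{i!\,(i+a)!}. \tag{6}$$
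For $y\in\mathbb R^r_{\ge0}$, define $f_l(y)=\int_{[0,1]^r}\mathcal L_l(u\cdot y)\,du$. For $|z|<1$, the first identity in (6) gives
$$\sum_lf_l(y)z^l=\frac{\prod_i\varphi(z,y_i)}{1-z},\qquad \varphi(z,v)=\int_0^1e^{-uvz/(1-z)}du. \tag{7}$$
If $|z|=\rho<1$, then $\operatorname{Re}\frac z{1-z}\ge-\frac\rho{1+\rho}$. So for $v\ge0$,
$$|\varphi(z,v)|\le\varphi(-\rho,v)\le e^{v\rho/(1+\rho)}. \tag{8}$$
The right side is square integrable against $e^{-v}$. This justifies extracting Taylor coefficients under the integrals below.

**Proposition A.1.**

1. *We have $\int_0^\infty\varphi(z,v)\varphi(\zeta,v)e^{-v}dv=\Gamma(z,\zeta)$ and $\int f_l^2e^{-|y|}dy=h_l(r)$.*
2. *If $r\ge1$, all $d_i\ge1$ and $l\ge|d|$, then $\int f_l(y)\,y^de^{-|y|}dy=0$.*

*Proof.* For $r=1$, integrating $\mathcal L_l(uv)=\sum_i\binom li(-uv)^i/i!$ over $u$ gives $f_l=(\mathcal L_0+\dots+\mathcal L_l)/(l+1)$. Hence
$$\int_0^\infty f_lf_{l'}e^{-v}dv=\frac1{\max(l,l')+1}=\Pr(W>l,\ W>l').$$
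Multiplying by $(1-z)(1-\zeta)z^l\zeta^{l'}$ and summing gives the first identity. The second follows for every $r$ from (7) and (1).

For an integer $q\ge1$, integrating first in $v$ and then in $u$ gives
$$\int_0^\infty\varphi(z,v)v^qe^{-v}dv=(q-1)!\,(1-z)\frac{1-(1-z)^q}{z}.$$
This is a polynomial of degree $q$ divisible by $1-z$. By (7), the generating function of the integrals in part 2 is therefore a polynomial of degree $|d|-1$. ∎

### A.3 The dual basis

Fix $I$ with $|I|=k\le D$, and let $\pi_I=\prod_{i\in I}t_i$. Let $Q_j$ consist of the polynomials of degree at most $j$ on $\Delta^I$ that are orthogonal, for the weight $\pi_I^2$, to all polynomials of degree less than $j$. Then $\dim Q_j=m_{k,j}$. On $\Delta^I$, the space $V_I$ is the orthogonal sum of the spaces $\pi_IQ_j$ for $0\le j\le D-k$. Choose $\mathcal B_I$ adapted to this sum.

Take $\beta\in\mathcal B_I$ lying in $\pi_IQ_j$, and put
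$$n=D-k-j,\qquad a=3k+2j-1=A-2n .$$
Split $x\in\mathbb R^M_{\ge0}$ as $(x_I,y)$ and let $s=|x_I|$. Define
$$g(s,y)=n!\sum_{l=0}^n(-1)^{n-l}\binom{n+a}l f_l(y)\,\mathcal L^{(a)}_{n-l}(s). \tag{9}$$

**Proposition A.2.** *We have $\beta^*(x)=s^{k+j}\beta(x_I/s)\,g(s,y)$, and*
$$\|\beta^*\|^2=\frac{\binom{2D+k-1}{2D}}{\binom{2D+M-1}{2D}}\sum_{l=0}^nw_n(l)\,h_l(M-k).$$

*Proof.* Denote the proposed function by $p$. Multiply the second identity in (6), taken at $(a,s,-z)$, by the same identity taken at $(0,u\cdot y,z)$. The exponentials cancel. Comparing coefficients of $z^n$ and integrating over $u$ gives
$$g(s,y)=\sum_{l=0}^n(-1)^l\binom nl\binom{n+a}l s^{n-l}\int_{[0,1]^{M-k}}(u\cdot y)^l\,du .$$
So $g$ is homogeneous of degree $n$, and $g(s,0)=s^n$. The factor $s^{k+j}\beta(x_I/s)$ is a homogeneous polynomial of degree $k+j$ divisible by $\prod_{i\in I}x_i$. Thus $p\in V$, $p=\beta$ on $\Delta^I$, and $p=0$ on $\Delta^J$ unless $J\supseteq I$.

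To identify $p$ with $\beta^*$, it remains to show that $\langle p,x^d\rangle_J=0$ when $J\supsetneq I$, $\operatorname{supp}d=J$ and $|d|=D$. Setting some $y_i$ to zero turns $f_l$ into the same function of fewer variables. We may therefore assume $J=\{1,\dots,M\}$.

For a homogeneous polynomial $q$ of degree $2D$,
$$\mathbb E_{U(\Delta)}[q]=\frac{(M-1)!}{(2D+M-1)!}\int_{\mathbb R^M_{\ge0}}q\,e^{-|x|}dx. \tag{10}$$
Substitute $x_I=s\theta$. Then $dx_I=s^{k-1}ds\,d\theta/(k-1)!$, where $d\theta$ is the uniform probability on $\Delta^I$.

Write $d=(d_I,d')$ and $|d_I|=k+j+i$, so that $|d'|=n-i$. Up to a constant factor, $\langle p,x^d\rangle_J$ equals
$$\langle\beta,\theta^{d_I}\rangle_I\iint s^{a+i}\,y^{d'}g(s,y)\,e^{-s-|y|}\,ds\,dy .$$
If $i<0$, the first factor vanishes by the definition of $Q_j$. If $i\ge0$, insert (9). The terms with $l<n-i$ vanish by orthogonality in $s$. The terms with $l\ge n-i$ vanish by Proposition A.1(2). Hence $p=\beta^*$.

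Finally, orthogonality in $s$ and Proposition A.1(1) give
$$\iint s^ag^2e^{-s-|y|}\,ds\,dy=(n!)^2\sum_l\binom{n+a}l^2\frac{(n+a-l)!}{(n-l)!}h_l(M-k)=A!\sum_lw_n(l)h_l(M-k).$$
By (10), $\|\beta^*\|^2$ is this quantity times $(M-1)!/\big((2D+M-1)!\,(k-1)!\big)$. ∎

There are $\binom Mk$ faces with $k$ vertices. Substituting into (5) gives (2), which proves Theorem 1. ∎

## Appendix B. Estimates of $h_l(r)$

Comparing coefficients shows that $\Gamma(-\rho,-\rho)=H(\rho)$. Also $H(1)=4\log2=2\tau^2$. Proposition A.1(1) and (8) give
$$\mathbb E|1-z^W|^2=\Gamma(z,\bar z)\le H(|z|), \tag{11}$$
with equality for $z\le0$. By continuity, this holds on the closed unit disc.

The function $\Psi$ is concave, nonnegative, homogeneous of degree one and upper semicontinuous on $[0,\infty)^2$. It vanishes on the boundary, so it is continuous.

Put $\Lambda(u)=\log H(e^{u/2})$ for $u\le0$. Since $H$ has positive coefficients, $\Lambda$ is strictly convex. Since $H'(1-)=\infty$, the derivative $\Lambda'$ maps $(-\infty,0)$ onto $(0,\infty)$. Thus
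$$\Psi(1,\lambda)=\Lambda(u)-u\lambda\qquad\text{when }\Lambda'(u)=\lambda. \tag{12}$$

**Proposition B.1.**

1. *For fixed $l$, $h_l(r)\sim(r/2)^{2l}/(l!)^2$ as $r\to\infty$.*
2. *For $0<\rho<1$, $h_l(r)\le(1-\rho)^{-2}\rho^{-2l}H(\rho)^r$. Also $h_l(r)\le(l+1)^2e^{\Psi(r,l)}$.*
3. *There is an absolute constant $C$ such that $h_l(r)\le Cr^2H(1)^r/(l+1)$ for $r\ge1$.*
4. *For each $\lambda>0$ there are integers $l_r$ with $l_r/r\to\lambda$ and $r^{-1}\log h_{l_r}(r)\to\Psi(1,\lambda)$.*

*Proof.* (1) We have $\chi_l=\sum_S(-1)^{|S|}$, summed over the sets $S\subseteq\{1,\dots,r\}$ with $\sum_{i\in S}W_i\le l$. Sets of size less than $l$ contribute $O(r^{l-1})$. Sets of size $l$ contribute $(-1)^l\binom{b_1}l$, where $b_1\sim\mathrm{Bin}(r,1/2)$. The law of large numbers and bounded convergence give the claim.

(2) By Cauchy's formula and (11), the coefficient of $z^i$ in $\prod_j(1-z^{W_j})$ has $L^2$ norm at most $\rho^{-i}H(\rho)^{r/2}$ for $0<\rho\le1$. Summing over $i\le l$ gives both bounds.

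(3) Since $h_l(1)=1/(l+1)$, we may assume $r\ge2$. The polynomial defining $\chi_l$ has degree $\sum_iW_i-1$. So $\chi_l\neq0$ forces $W_i>l/r$ for some $i$, and each of these $r$ events has probability at most $r/(l+1)$.

On the unit circle, $|1-z^q|\le\min(q|1-z|,2)$. Splitting the series for $\Gamma$ at $q=2/|1-z|$ gives $\Gamma(z,\bar z)\le4|1-z|$. Cauchy's formula, Minkowski's inequality and (11) now yield
$$\mathbb E[\chi_l^2\mid W_i]^{1/2}\le\oint_{|z|=1}\frac{2\,\Gamma(z,\bar z)^{(r-1)/2}}{|1-z|}\frac{|dz|}{2\pi}\le H(1)^{(r-2)/2}\oint_{|z|=1}\frac4{|1-z|^{1/2}}\frac{|dz|}{2\pi}.$$
The last integral is finite. Summing over the $r$ events proves the claim.

(4) For $u<0$, let $Z_r(u)=\sum_lh_l(r)e^{ul}$. By Parseval's identity, $Z_r(u)$ is the mean of $|1-z|^{-2}\Gamma(z,\bar z)^r$ over the circle $|z|=e^{u/2}$. The bound (11) is attained on this circle, so $r^{-1}\log Z_r(u)\to\Lambda(u)$.

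Choose $u$ with $\Lambda'(u)=\lambda$, and fix $\delta>0$. For $0<\eta<|u|$, the terms of $Z_r(u)$ with $|l-\lambda r|>\delta r$ sum to at most
$$e^{-\eta(\lambda+\delta)r}Z_r(u+\eta)+e^{\eta(\lambda-\delta)r}Z_r(u-\eta).$$
This is $o(Z_r(u))$ when $\eta$ is small. So for large $r$, some $l$ with $|l-\lambda r|\le\delta r$ satisfies $h_l(r)e^{ul}\ge Z_r(u)/(4\delta r+2)$. Let $\delta\to0$ slowly with $r$, and use (12). The matching upper bound is part 2. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 5

**The uniform bound.** Put $P=\binom{2D+M-1}{2D}$ and $c=1+\sqrt{14}$, and let $0<\rho<1/c$. In (2), apply the first bound of Proposition B.1(2) with $\rho^{-2l}\le\rho^{-2n}$. Also use
$$\sum_jm_{k,j}\rho^{2j}=(1-\rho^2)^{-(k-1)},\qquad \binom{2D+k-1}{2D}\le\Big(\frac75\Big)^{2D}\Big(\frac72\Big)^{k-1}.$$
The result is
$$c_k\le\frac{2(1+\rho)}{7(1-\rho)P}\Big(\frac7{5\rho}\Big)^{2D}\binom Mk^2\Big(\frac{7\rho^2}{2(1-\rho^2)}\Big)^kH(\rho)^{M-k}.$$
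Both $H(\rho)$ and $(1-\rho^2)^{-1}$ are at most $(1-\rho)^{-1}$. Moreover, $(1+\sqrt{7/2}\,\rho)^2/(1-\rho)\le(1-c\rho)^{-1}$. Summing square roots by the binomial theorem gives
$$R^{\rm ISK}\le\frac1{2P}\Big(\frac7{5\rho}\Big)^{2D}(1-c\rho)^{-M}.$$
For $c\rho=2D/(2D+M)$, the right side equals $(7c/5)^{2D}e^{B(2D+M,2D)}/(2P)$.

The standard bound $\binom xy\ge e^{B(x,y)}\sqrt{x/(8y(x-y))}$ for integers $0<y<x$ [13, Chapter 10, Lemma 7] gives
$$e^{B(2D+M,2D)}/P\le4\sqrt{D(1+2D/M)} .$$
Since $(7c/5)^2<44.1$, the uniform bound follows.

**The limit.** By Proposition B.1(1), the $(n,l)$ term of (2) is $O(M^{2(k+l-D)})$. Only $l=n=D-k$ survives, and
$$c_k\to4^{-(D-k)}\binom{D+2k-1}{D-k}^2\frac{(3k)!}{3\,(k!)^3}.$$
Replacing the last factor by $27^k$ changes it by a factor of order $k$. After this replacement, the sums of the square roots have the generating function $\sum_{k\ge1}q(z)^k$ in $D$, where $q(z)=\sqrt{27}\,z(1-z/2)^{-3}$. Since $q$ has positive coefficients, $z_0$ is the only pole of least modulus, and it is simple. This proves Theorem 2. ∎

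**Proof of Corollary 5.** For $D=1$, we have $R^{\rm ISK}=2M/(M+1)<M$. For $D\in\{2,3\}$ and $M\le8$, the claim follows by evaluating (3) and (4), and the values are tabulated in [1, Table 2].

Let $D=2$ and $M\ge9$. Then (3) gives $c_1\le3c_2/20$, so $R^{\rm ISK}<2c_2$. It also gives $c_2/R^{\rm AAO}<60/((M+2)(M+3))<1/2$.

Let $D=3$. The cases $9\le M\le11$ are in the table of Section 4. For $M\ge12$, (4) gives $c_2\le27c_3/56$ and $c_1\le9c_3/1120$, so $R^{\rm ISK}<3.19\,c_3$. At $M=12$ we have $c_3/R^{\rm AAO}<0.301$. Passing from $M$ to $M+1$ multiplies this ratio by
$$\frac{M^2(M+1)^2}{(M-2)^2(M+3)(M+6)}<1 .$$
Hence $R^{\rm ISK}<R^{\rm AAO}$ for all $M\ge12$.

Let $D\ge4$ and $M\ge36D$. Then $R^{\rm AAO}\ge M^D/D!\ge(36e)^D/(e\sqrt D)$. Theorem 2 gives $R^{\rm ISK}/R^{\rm AAO}\le5.6\,D\cdot2.2^{-D}<1$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The exponential rate

All terms of (2) are nonnegative. So $R^{\rm ISK}$ lies between the largest term, taken over $(k,n,l)$, and $D^{O(1)}$ times that term.

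We have $m_{k,D-k-n}\le\binom{D-n}k$, and the reverse inequality holds up to a factor $D^2$ when $k\ge2$. Also $\log\binom xy=B(x,y)+O(\log(x+2))$. By Proposition B.1(2), each term divided by $R^{\rm AAO}$ is therefore at most
$$\exp\big(D\,F(M/D;\,k/D,\,n/D,\,l/D)+O(\log D)\big).$$
As $F$ is continuous, the upper limit is at most $G(\mu)$.

Conversely, fix an interior point $(\kappa,\nu,\lambda)$ of the polytope. Take $k=\lfloor\kappa D\rfloor$, $n=\lfloor\nu D\rfloor$ and $l=l_{M-k}$, where the sequence $l_r$ comes from Proposition B.1(4) for the ratio $\lambda/(\mu-\kappa)$. These indices are admissible for large $D$, and the corresponding term has rate $F(\mu;\kappa,\nu,\lambda)$. Interior points are dense, so the lower limit is at least $G(\mu)$.

### D.2 $G$ is positive on $(0,5]$

Write $F_0(\mu,\kappa)=F(\mu;\kappa,0,0)$. For $0<\mu<2$, take $\kappa=\mu/(1+\mu)$. Then $(1+\mu)F_0$ equals
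$$\omega(\mu)=(2+3\mu)\log(2+3\mu)-(1+\mu)\big[(2-\mu)\log(1+\mu)+(2+\mu)\log(2+\mu)\big].$$
We have $\omega(0)=\omega'(0)=\omega(2)=0$ and
$$(1+\mu)\,\omega''(\mu)=1+\frac4{(2+3\mu)(2+\mu)}-2(1+\mu)\log\Big(1+\frac1{1+\mu}\Big).$$
The right side is positive at $0$ and strictly decreasing. Thus $\omega$ is first strictly convex and then strictly concave, which forces $\omega>0$ on $(0,2)$.

For $2<\mu\le5$, take $\kappa=1$. The derivative
$$\partial_\mu F_0(\mu,1)=\log\frac{\mu^4}{(\mu-1)^2(\mu+1)(\mu+2)}$$
has the sign of $-(\mu^3-3\mu^2-\mu+2)$. On $[2,\infty)$ this sign changes once, from plus to minus. Furthermore,
$$F_0(2,1)=0,\qquad F_0(5,1)=\log\frac{27\cdot5^{20}}{4^8\,6^6\,7^7}>0 .$$
Hence $F_0(\mu,1)>0$ on $(2,5]$. Finally, $\partial_\kappa F_0(2,\kappa)\to-\infty$ as $\kappa\uparrow1$, so $G(2)>0$ as well.

### D.3 $G$ is strictly decreasing on $[5,\infty)$

In this range the polytope does not depend on $\mu$. So $G$ is continuous, and it suffices to prove $\partial_\mu F<0$ at every point of the polytope.

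Put $r=\mu-\kappa$ and $y=2\lambda/r\le1/2$. We claim that
$$\partial_r\Psi(r,\lambda)\le-\log(1-y). \tag{13}$$
This is clear for $\lambda=0$. Otherwise, (12) gives $\partial_r\Psi=\log H(\rho)$, where $\rho H'(\rho)/H(\rho)=y$. Write
$$H(\rho)=(1+\rho)K(\rho^2),\qquad K(x)=\int_0^1\frac{2(1-s)}{1-xs^2}\,ds .$$
The function $K$ is a mixture of log-convex functions, so it is log-convex, and $K(0)=1$. With $v=\rho/(1+\rho)$, this gives
$$0\le\log K(\rho^2)\le\rho^2K'(\rho^2)/K(\rho^2)=(y-v)/2 .$$
Hence $\log H(\rho)\le-\log(1-v)+(y-v)/2\le-\log(1-y)$, which is (13).

Since $\lambda\le1-\kappa$, we have $(\mu-\kappa)(\mu-\kappa-2\lambda)\ge\mu(\mu-2)$. Therefore, for $\mu\ge5$,
$$\partial_\mu F\le\log\frac{\mu^4}{(\mu-\kappa)(\mu-\kappa-2\lambda)(\mu+1)(\mu+2)}\le\log\frac{\mu^3}{(\mu^2-4)(\mu+1)}<0 .$$

### D.4 Location of the zero

From $H(\rho)\ge1+\rho$ we get $\Psi(r,\lambda)\ge B(r,2\lambda)$ for $2\lambda\le r$. Substitution gives $F(11;0.8,0.2,0.2)>0.05$, so $G(11)>0$.

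Now let $\mu=13$. The function $B$ is concave and homogeneous, hence superadditive. So
$$B(\nu,\lambda)+B(2+\kappa-\nu,\lambda)=B(\nu,\nu-\lambda)+B(2+\kappa-\nu,\lambda)\le B(2+\kappa,\nu).$$
Also $B(1-\nu,\kappa)\le B(1-\lambda,\kappa)$.

Apply $B(x,y)\le x\log(1+\theta)-y\log\theta$ to $B(13,\kappa)$, $B(2+\kappa,2)$ and $B(1-\lambda,\kappa)$, with $\theta=1/15$, $5/2$ and $783$ respectively. Bound $\Psi$ by taking $\rho=1/28$. The terms in $\lambda$ cancel. With $H_0=H(1/28)\in(1.035,1.036)$, we obtain
$$F\le26\log\tfrac{16}{15}+2\log\tfrac75+\log784+13\log H_0-B(15,2)-B(14,1)+\kappa\log\frac{787.5}{783H_0}.$$
The last term is nonpositive, and the others sum to less than $-0.01$. So $G(13)<0$. Together with D.2 and D.3, this proves Theorem 3. ∎

## Appendix E. Proof of Theorem 4

For $M\le D$, put $x=M(M-1)/D$ and $r=M-k$. Since $h_l(0)=1$, formula (2) gives $c_M=\binom{D-1}{M-1}$. Consequently,
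$$\frac{R^{\rm AAO}}{c_M}=\prod_{i=1}^{M-1}\frac{D+i}{D-i},\qquad \frac{c_k}{c_M}=\binom Mr^2\,\bar h_k\prod_{i=k}^{M-1}\frac{i^2}{(2D+i)(D-i)}, \tag{14}$$
where
$$\bar h_k=\sum_n\alpha_k(n)\sum_lw_n(l)h_l(r),\qquad \alpha_k(n)=m_{k,D-k-n}\Big/\binom{D-1}{k-1}.$$

**Part (a).** Below, $C$ denotes absolute constants and $D$ is large. Vandermonde's identity and $n\le A/2$ give
$$\sum_l\frac{w_n(l)}{l+1}=\frac{A+1}{(n+1)(A-n+1)}\le\frac2{n+1}.$$
For $k\ge2$, we have $\alpha_k(n)\le\alpha_k(0)=(k-1)/(D-1)\le M/D$. For $k=1$, $\alpha_1$ is the unit mass at $n=D-1$. In both cases, Proposition B.1(3) yields
$$\bar h_k\le Cr^2(2\tau^2)^r\,\frac{M\log D}D\qquad(r\ge1).$$
Let $x'=M(M-1)/(D-M)$. By (14),
$$\sqrt{\frac{c_k}{c_M}}\le C\sqrt{\frac{M\log D}D}\;\frac{r\,(\tau x')^r}{r!}.$$
In the range of part (a), we have $x'\le2x$ and $x'-x=o(1)$. Summing over $r\ge1$ gives
$$\sqrt{R^{\rm ISK}/c_M}-1\le C\,D^{-1/4}(\log D)^{3/4}\,xe^{\tau x}.$$
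On the other hand, (14) implies
$$\sqrt{R^{\rm AAO}/c_M}-1\ge e^{x/2}-1\ge \frac{xe^{x/2}}{2+x}.$$
The first bound divided by the second is $C D^{-1/4}(\log D)^{3/4}(2+x)e^{(\tau-1/2)x}$. This tends to zero uniformly, because $x\le(\gamma-\epsilon)^2\log D$ and $(\tau-\frac12)\gamma^2=\frac14$. Part (a) follows.

**Part (b) for small $M/D$.** Fix $\delta>0$. Taking $u$ close to $0$ in (12), we find $\lambda>0$ with $\Psi(1,\lambda)>\log H(1)-\delta$. Consider the range
$$(\gamma+\epsilon)\sqrt{D\log D}\le M\le\mu_0D,$$
where $\mu_0$ is small. The constants in $O(\cdot)$ below depend only on $\lambda$.

Take $r=\lfloor\tau x\rfloor$, $k=M-r$ and $l=l_r$ from Proposition B.1(4). As $D\to\infty$, we have $r\to\infty$ uniformly in this range. So eventually
$$l\le2\lambda r,\qquad h_l(r)\ge e^{-\delta r}(2\tau^2)^r .$$
Both $r/M$ and $l/D$ are $O(\mu_0)$. In particular, $k\ge2$ and $l\le D-k$.

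Keep only the term $n=l$ of $\bar h_k$. Its weight is
$$\alpha_k(l)\,w_l(l)=\frac{k-1}{D-1}\prod_{i=0}^{l-1}\frac{(D-k-i)(A-l-i)}{(D-2-i)(A-i)}\ge\frac M{2D}\,e^{-O(\mu_0x)} .$$
In (14), use $\binom Mr\ge k^r/r!$, $\ (2D+i)(D-i)\le2D^2$ and $k^2/D\ge(1-O(\mu_0))x$. This gives
$$\frac{c_k}{c_M}\ge\frac M{2D}\Big(\frac{(\tau x)^r}{r!}\Big)^2e^{-\delta r-O(\mu_0x)},\qquad \frac{R^{\rm AAO}}{c_M}\le e^{x+O(\mu_0x)} .$$
By Stirling's formula, $(\tau x)^r/r!=e^{\tau x-o(x)}$. Since $R^{\rm ISK}\ge c_k$ and $M/(2D)\ge D^{-1/2}$ for large $D$,
$$\log\frac{R^{\rm ISK}}{R^{\rm AAO}}\ge-\frac12\log D+\big(2\tau-1-\tau\delta-O(\mu_0)-o(1)\big)x .$$
Here $x\ge(1-o(1))(\gamma+\epsilon)^2\log D$ and $(2\tau-1)\gamma^2=\frac12$. Choose first $\delta$ and then $\mu_0$ small enough in terms of $\epsilon$. The right side is then positive for all large $D$.

**The rest of part (b), and part (c).** Suppose that (b) failed along a sequence with $D\to\infty$ and $\mu_0\le M/D\le\mu_*-\epsilon$. Along a subsequence, $M/D$ would converge to a point where $G>0$, contradicting Theorem 3. The same argument with $G<0$ proves (c) for $\mu_*+\epsilon\le M/D\le36$. Corollary 5 covers $M\ge36D$. ∎
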